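# A Tight Approximation Ratio for Decentralized Control of Transition-Independent Systems with Submodular Rewards and I.I.D. Exogenous States

Claude

*Autonomous unpublished manuscript*

**Summary.** We study teams of agents whose local states evolve as independent controlled Markov chains. The agents share a monotone submodular reward that also depends on an i.i.d. exogenous state. Each agent observes its own state, and the information structure is otherwise arbitrary. Let $n$ be the total number of local states. We compute a memoryless decentralized policy that earns an $\Omega(\log\log n/\log n)$ fraction of the reward of the best history-dependent decentralized policy, up to an inverse-polynomial additive error. The algorithm is randomized, and runs in time polynomial in the size of the factored model and the effective horizon. We show that improving this ratio by a sufficiently large constant factor is NEXP-hard.

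## 1 Introduction

When several controllers act on different observations, even a single stage of optimal decision making is NP-hard [2]. Over many stages the problem is NEXP-hard, both to solve [3] and to approximate [4]. It is therefore natural to ask how close to the decentralized optimum an efficiently computed policy can come.

Cogill, Rotkowitz, Van Roy and Lall [1] obtain decentralized policies by approximating the optimal Q-function with a sum of local functions. Their bound depends on the approximation error, and their linear program has constraints for every joint state and action. They illustrate the method on two robots that answer randomly arriving calls. In that example the robots move independently, the calls are i.i.d., and a second response to a call adds no value.

We determine the approximability of the class that this example suggests. It has any number of independent controlled chains, an i.i.d. exogenous state that does not enter their dynamics, and a monotone submodular reward. Each agent sees its own state, an arbitrary part of the exogenous state, and an arbitrary set of other agents. In particular, agents may signal to each other.

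With $n$ local states in total, the best ratio attainable in randomized polynomial time is $\Theta(\log n/\log\log n)$, unless BPP = NEXP (Theorems 2 and 4). Here the running time may depend polynomially on the effective horizon and on the reciprocal of an additive tolerance. The ratio itself depends on $n$ alone. If all agents see the exogenous state, the guarantee also holds against the centralized optimum. It is then tight for policies that use only the current local and exogenous states (Theorem 3). Neither assumption on the exogenous state can be dropped (Theorem 5).

The main difficulty is that agents who react to the same events become correlated, and may crowd into redundant states. Our remedy is to have each agent act, most of the time, on a privately simulated observation. This leaves the law of its own trajectory unchanged. An entropy argument shows that it can still use the true observation with probability of order $\log\log n/\log n$, while the team performs nearly as well as if its states were independent.

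Transition-independent models were studied in [5]. The closest earlier results are those of Kumar, Varakantham and Kumar [6] and Chen et al. [7], who obtain a factor of two for submodular rewards. Rewards that are submodular in whole trajectories are treated in [8]. The guarantees in [6, 7] concern agents whose states stay independent under local policies, a property that a shared exogenous state destroys. Brown and Zhang [9] treat shared signals for centralized resource allocation, with asymptotic guarantees based on multipliers indexed by signal histories.

Our planning step is the greedy method of [10], as used in [6, 7], with costs weighted as in [11]. Correlation gap bounds [12] show that independence is nearly as good as any coupling. Theorem 1 supplies a converse for the coupling that we construct.

## 2 Model and Background

There are $k$ agents. Agent $i$ has a finite state space $X_i$ and a finite action space $U_i$, and we write $n=\sum_i|X_i|\ge 2$. There is also an *exogenous state* $z$, with law $\lambda$ on a finite set. The transition probabilities are

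$$p(x',z'\mid x,z,u)=\lambda(z')\prod_{i=1}^k p_i(x_i'\mid x_i,u_i). \tag{1}$$

The initial states $x_1(0),\dots,x_k(0)$ and $z(0)\sim\lambda$ are independent.

At time $t$ the team earns $r(z(t),S(t))$, where $S(t)=\{(i,x_i(t),u_i(t)):1\le i\le k\}$. For each $z$, the function $r(z,\cdot)$ maps sets of such triples to $[0,1]$, and $r(z,\emptyset)=0$. It is *monotone submodular*, meaning that the increment

$$r(z,e\mid S)=r(z,S\cup\{e\})-r(z,S)$$

is nonnegative and nonincreasing in $S$. Agent $i$ may also pay a local cost $c_i(x_i,u_i)\in[0,1]$. For a policy $\pi$ and a discount factor $0\le\alpha<1$, let

$$R^\pi=\mathbb E\sum_{t\ge0}\alpha^t r(z(t),S(t)),\qquad C^\pi=\mathbb E\sum_{t\ge0}\alpha^t\sum_i c_i(x_i(t),u_i(t)).$$

The robot problem of [1] has this form if an action names a destination, and the reward is one when an idle robot is sent to the current call. Its total cost is $C^\pi-R^\pi$, up to scaling and an additive constant.

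Agent $i$ observes $x_i(t)$, a function $y_i(z(t))\in Y_i$, and the states of an arbitrary set $\mathcal I_i$ of other agents. We use three nested classes of policies. All may use a shared random seed that is independent of the system.

- In a *memoryless local* policy, $u_i(t)$ depends on $t$, $x_i(t)$ and $y_i(z(t))$.
- In a *decentralized* policy, $u_i(t)$ depends on everything that agent $i$ has observed so far. The supremum of $R^\pi$ over these policies is denoted $R^*$.
- In a *sharing* policy, $u_i(t)$ depends on the entire past of the system, all current local states, and $y_i(z(t))$.

If $y_i(z)=z$ for every $i$, then every centralized policy is a sharing policy.

An instance consists of $\alpha$, the sets $Y_i$ and $\mathcal I_i$, tables for the $p_i$, $c_i$ and initial laws, and circuits that sample $z$ and evaluate the $y_i$ and $r$. The joint state space may be exponentially large.

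We will use two standard facts.

*Subsampling.* Let $F$ be monotone submodular with $F(\emptyset)=0$. If a random set $S'$ contains each element of a fixed set $S$ with probability at least $\rho$, then

$$\mathbb E F(S')\ge\rho F(S). \tag{2}$$

Indeed, if $S=\{e_1,e_2,\dots\}$, then $F(S')\ge\sum_j \mathbf 1\{e_j\in S'\}F(e_j\mid\{e_1,\dots,e_{j-1}\})$.

*The chain rule.* Let $D$ denote relative entropy, let $\phi(h)=h\ln h-h+1$, and write $\lambda[\cdot]$ for integration against $\lambda$. Consider a sequence $v=(v_0,\dots,v_{t-1})$. Suppose that $v_0,\dots,v_{s-1}$ are $\mathcal F_s$-measurable, and that given $\mathcal F_s$ the variable $v_s$ has density $d_s$ with respect to $\lambda$. The chain rule and convexity [13] give

$$D(\mathrm{law}(v)\,\|\,\lambda^t)\le\sum_s\mathbb E\,\lambda[\phi(d_s)]. \tag{3}$$

Equality holds when $\mathcal F_s$ is generated by $v_0,\dots,v_{s-1}$.

## 3 Decorrelating Local Policies

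Fix a deterministic memoryless local policy, given by maps $\mu_{i,t}:X_i\times Y_i\to U_i$. We first define the reward that it would earn if the local states were independent. Run each agent $j$ alone, on its own independent copy of the exogenous process, and call its state $x_j'(t)$. For a further independent $z\sim\lambda$, put

$$S_{i,t}=\{(j,\,x_j'(t),\,\mu_{j,t}(x_j'(t),y_j(z))):j\le i\},\qquad \Phi=\sum_{t<T}\alpha^t\,\mathbb E\, r(z,S_{k,t}). \tag{4}$$

The horizon $T$ is arbitrary for now. In the real system all agents see the same exogenous process, so $\mu$ need not earn $\Phi$.

Let $m$ be the least integer with $m\ge12$ and $m\ln m\ge12\ln(4n^4)$, and set $\theta=1/m$. Then $\theta=\Theta(\log\log n/\log n)$ as $n$ grows.

The *decoy policy* $\tilde\mu$ is defined as follows. At every time, agent $i$ tosses a private coin with heads probability $\theta$. On heads, set $\tilde z_i(t)=z(t)$. On tails, let $\tilde z_i(t)$ be a fresh private sample from $\lambda$. The agent plays

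$$u_i(t)=\mu_{i,t}\big(x_i(t),y_i(\tilde z_i(t))\big).$$

This is a memoryless local policy. Since $\tilde z_i$ is i.i.d. with law $\lambda$, the states and actions of agent $i$ have the same law as under $\mu$. Given $Z=(z(0),\dots,z(t-1))$, the states $x_1(t),\dots,x_k(t)$ are independent. The next lemma shows that a local state says little about $Z$, however large $t$ is.

**Lemma 1.** *Under $\tilde\mu$, suppose that the event $A=\{x_i(t)=x\}$ has probability $\sigma>0$. Let $\nu$ be the law of $Z$ given $A$. Then*

$$D(\nu\|\lambda^t)\le\theta\ln(1/\sigma). \tag{5}$$

*If $\sigma\ge1/(4n^4)$, then also*

$$\mathbb E\min\{1,\ \mathbb P(A\mid Z)/\sigma\}\ge 1/2. \tag{6}$$

*Proof.* We drop the index $i$. Let $B_s$ be the indicator of heads at time $s$. Suppose that the private sample is drawn in either case, and let $\xi_s$ be whichever of it and $z(s)$ goes unused. The variables $\tilde z(s),\xi_s,B_s$ are all independent, and $\xi_s\sim\lambda$. Moreover, $z(s)$ equals $\tilde z(s)$ if $B_s=1$, and equals $\xi_s$ otherwise. The event $A$ depends only on $\tilde z$ and the agent's initial state and transition noise. Given $A$, the variables $B_s,\xi_s$ therefore keep their laws and remain independent of $\tilde z$.

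We now condition on $A$. Let $\mathcal F_s$ be generated by the three sequences before time $s$, and let $h_s$ be the density of $\tilde z(s)$ given $\mathcal F_s$. This density depends only on the earlier values of $\tilde z$. The law of $\tilde z$ has density at most $1/\sigma$, so the equality case of (3) gives

$$\sum_s\mathbb E\,\lambda[\phi(h_s)]\le\ln(1/\sigma). \tag{7}$$

Given $\mathcal F_s$, the density of $z(s)$ is $1-\theta+\theta h_s$. By convexity, $\phi(1-\theta+\theta h)\le\theta\phi(h)$. Now (3) and (7) give (5).

For (6), put $\Lambda=\ln(1/\theta)>2$ and $g_s=h_s\mathbf 1\{h_s\le1/\theta\}$. We claim that, pointwise,

$$h_s-g_s\le\frac{2}{\Lambda}\phi(h_s),\qquad (g_s-1)^2\le\frac{2}{\theta\Lambda}\phi(h_s). \tag{8}$$

For $h\ge1/\theta$ we have $\phi(h)\ge h(\Lambda-1)\ge h\Lambda/2$. This proves both inequalities where $h_s>1/\theta$. Elsewhere the first is trivial. For the second, note that

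$$\frac{\phi(h)}{(h-1)^2}=\int_0^1\frac{1-v}{1+v(h-1)}\,dv$$

is decreasing in $h$, and is at least $\theta\Lambda/2$ at $h=1/\theta$.

Define $z^\circ(s)=\tilde z(s)$ if $B_s=1$ and $h_s(\tilde z(s))\le1/\theta$, and $z^\circ(s)=\xi_s$ otherwise. Let $\Delta=2\theta\ln(1/\sigma)/\Lambda$. The choice of $\theta$ gives $\Delta\le1/6$. By (7) and (8),

$$\mathbb P(z^\circ\ne Z)\le\theta\sum_s\mathbb E\,\lambda[h_s-g_s]\le\Delta .$$

Given $\mathcal F_s$, the density of $z^\circ(s)$ is $1+\theta(g_s-\lambda[g_s])$. Since $\phi(h)\le(h-1)^2$, inequalities (3), (7) and (8) give

$$D(\mathrm{law}(z^\circ)\|\lambda^t)\le\theta^2\sum_s\mathbb E\,\lambda[(g_s-1)^2]\le\Delta .$$

By Pinsker's inequality, the total variation distance from $\nu$ to $\lambda^t$ is at most $\Delta+\sqrt{\Delta/2}<1/2$. The left side of (6) is one minus this distance. ■

Inequality (5) is the familiar contraction of entropy under resampling. The truncation used for (6) is what gains the factor $\log\log n$.

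**Theorem 1.** *In the model of Section 2, every deterministic memoryless local policy $\mu$ satisfies*

$$R^{\tilde\mu}\ge\frac{\theta}{6}\,\Phi .$$

*Proof.* Fix $t$ and the value $z$ of $z(t)$, which is independent of $Z$ and $x(t)$. On the $n$ pairs $(i,x)$ with $x\in X_i$, define the monotone submodular function

$$F(S)=r\big(z,\{(i,x,\mu_{i,t}(x,y_i(z))):(i,x)\in S\}\big).$$

Let $V=\{(i,x_i(t)):i\le k\}$ and $V'=\{(i,x_i'(t)):i\le k\}$. Applying (2) to the agents who toss heads at time $t$ shows that the expected reward at that time is at least $\theta\,\mathbb EF(V)$. It remains to prove that $\mathbb EF(V')\le6\,\mathbb EF(V)$.

For a pair $a$, let $\sigma_a=\mathbb P(a\in V)=\mathbb P(a\in V')$ and $v_a=F(\{a\})$. Let $H$ be the set of pairs with $\sigma_a\ge1/(4n^4)$. By submodularity,

$$\mathbb EF(V')\le\mathbb EF(V'\cap H)+W,\qquad W=\sum_{a\notin H}\sigma_av_a. \tag{9}$$

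Consider the first term. Given $Z$, couple $x_i(t)$ and $x_i'(t)$ maximally, and do this independently for each $i$. This preserves the laws of $V$ and $V'$, and $V'$ is independent of $Z$. Given $V'$ and $Z$, a pair $a\in V'$ lies in $V$ with probability $\min\{1,\mathbb P(a\in V\mid Z)/\sigma_a\}$. Averaging over $Z$ and using (6) and (2), we obtain

$$\mathbb EF(V'\cap H)\le2\,\mathbb EF(V). \tag{10}$$

For the second term, assume $W>0$. Let $K$ consist of the pairs $a\notin H$ with $\sigma_av_a\ge W/(2n)$. These pairs contribute at least $W/2$ to $W$. Order $K$ by decreasing $v_a$. If $b$ precedes $a$, then $\sigma_b\le W/v_b\le W/v_a\le2n\sigma_a$.

Let $E_a$ be the event that $V$ contains a pair of $K$ that precedes $a$ and belongs to another agent. Then

$$\mathbb P(E_a)\le2n^2\sigma_a\le\sqrt{\sigma_a}.$$

The events $E_a$ and $\{a\in V\}$ are independent given $Z$. Hence (5) and the data processing inequality give

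$$\mathbb P(E_a\mid a\in V)\cdot\tfrac12\ln(1/\sigma_a)-\ln2\le\theta\ln(1/\sigma_a).$$

Since $\sigma_a\le1/64$, it follows that $\mathbb P(E_a\mid a\in V)\le2\theta+1/3\le1/2$. Thus, with probability at least $\sigma_a/2$, the pair $a$ is the first element of $K$ in $V$. In that case $F(V)\ge v_a$. These events are disjoint, so $\mathbb EF(V)\ge W/4$. Combining this with (9) and (10) completes the proof. ■

## 4 The Local Q-Function Approach

By Theorem 1, it is enough to make $\Phi$ large. We do this one agent at a time, paying each agent the increment that it adds to its predecessors. As in [1], each agent is greedy with respect to a Q-function of its own variables.

Let $\beta=\theta/12$. Given a tolerance $0<\eta\le1$, let $T$ be the least positive integer with $(k+1)\alpha^T\le(1-\alpha)\eta/2$. Let $\lambda_i$ be the law of $y_i(z)$. Once $\mu_1,\dots,\mu_{i-1}$ are chosen, the sets $S_{i-1,t}$ in (4) can be sampled, and we define

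$$w_{i,t}(x,y,u)=\mathbb E\big[\,r(z,(i,x,u)\mid S_{i-1,t})\ \big|\ y_i(z)=y\,\big].$$

**Algorithm 1.**

1. *For $i=1,\dots,k$, perform steps (a) and (b).*

   *(a) From fresh samples, form the empirical frequencies $\hat\lambda_i$ and the empirical conditional means $\hat w_{i,t}$. Set $\hat w_{i,t}=0$ at values of $y$ that do not occur.*

   *(b) Starting from $Q_{i,T}=0$, compute*
   $$Q_{i,t}(x,y,u)=c_i(x,u)-\beta\hat w_{i,t}(x,y,u)+\alpha\sum_{x',y'}p_i(x'|x,u)\hat\lambda_i(y')\min_{u'}Q_{i,t+1}(x',y',u').$$
   *Let $\mu_{i,t}(x,y)$ minimize $Q_{i,t}(x,y,\cdot)$ for $t<T$, and let it be a fixed action for $t\ge T$.*

2. *Return the decoy policy $\tilde\mu$.*

**Theorem 2.** *In the model of Section 2, Algorithm 1 can be run in time polynomial in the input size, $1/(1-\alpha)$, $1/\eta$ and $\log(1/\delta)$, so that the following holds with probability at least $1-\delta$. For every sharing policy $\pi$,*

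$$R^{\tilde\mu}-C^{\tilde\mu}\ \ge\ \beta R^\pi-C^\pi-\eta,\qquad\text{where }\ \beta=\Omega\!\left(\frac{\log\log n}{\log n}\right).$$

*In particular, if the local costs are zero, then $R^{\tilde\mu}\ge\beta R^*-\eta$.*

*Proof.* The *local problem* of agent $i$ has state $(x,y)$, where $x$ follows $p_i$ and $y$ is i.i.d. with law $\lambda_i$. For a Markov policy $\rho$ in this problem, let $W_i(\rho)$ and $C_i(\rho)$ be the expected discounted sums of $w_{i,t}$ and $c_i$ over $t<T$. Telescoping (4) gives

$$\sum_iW_i(\mu_i)=\Phi. \tag{11}$$

We first bound the sampling error. Let $\epsilon=\eta/(8kT^2\max_i|Y_i|)$. By Hoeffding's inequality, polynomially many samples put all entries of $\hat\lambda_i$ and $\hat\lambda_i\hat w_{i,t}$ within $\epsilon$ of those of $\lambda_i$ and $\lambda_iw_{i,t}$, with probability at least $1-\delta$. Assume that this holds.

Fix any $\rho$, and compare the true and empirical local problems. The laws of $x$ at time $t$ differ by at most $t|Y_i|\epsilon$ in the 1-norm. The expected stage costs given $x$ lie in $[-1,1]$ and differ by at most $2|Y_i|\epsilon$. So the two values of $\rho$ differ by at most $2T^2|Y_i|\epsilon$. Since $\mu_i$ is optimal in the empirical problem, every $\rho$ satisfies

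$$\beta W_i(\mu_i)-C_i(\mu_i)\ge\beta W_i(\rho)-C_i(\rho)-\frac{\eta}{2k}. \tag{12}$$

Now let $\pi$ be a sharing policy, and define local policies by

$$\rho_{i,t}(u\mid x,y)=\mathbb P^\pi\big(u_i(t)=u\mid x_i(t)=x,\ y_i(z(t))=y\big).$$

The variable $z(t)$ is independent of the past, the seed and $x(t)$. This has two consequences. First, by induction using (1), the triple $(x_i(t),y_i(z(t)),u_i(t))$ has the same law under $\pi$ as in the local problem under $\rho_i$. Second, under $\pi$, the pair $(x_i(t),u_i(t))$ is independent of $z(t)$ given $y_i(z(t))$.

Let $e_i=(i,x_i(t),u_i(t))$ be the elements of $S(t)$ under $\pi$. Form the sets $S_{i,t}$ with $z=z(t)$ and with independently simulated states $x_j'(t)$. Monotonicity and submodularity give

$$r(z,S(t))\le r(z,S_{k,t})+\sum_ir(z,e_i\mid S_{i-1,t}).$$

By the second consequence, the $i$-th summand has expectation $\mathbb E\,w_{i,t}(x_i(t),y_i(z(t)),u_i(t))$. Let a subscript $T$ denote truncation to times $t<T$. The first consequence now yields

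$$R_T^\pi\le\Phi+\sum_iW_i(\rho_i),\qquad C_T^\pi=\sum_iC_i(\rho_i).$$

Decoys preserve the law of each agent's states and actions, so $C_T^{\tilde\mu}=\sum_iC_i(\mu_i)$. Summing (12) with $\rho=\rho_i$ and using (11), we find

$$2\beta\Phi-C_T^{\tilde\mu}\ge\beta R_T^\pi-C_T^\pi-\eta/2 .$$

Theorem 1 states that $R^{\tilde\mu}\ge2\beta\Phi$. Removing the truncation loses at most $(k+1)\alpha^T/(1-\alpha)\le\eta/2$. ■

The policy never uses the sets $\mathcal I_i$. Thus, when the local costs are zero, memory and signaling together can raise the optimal reward by a factor of at most $O(\log n/\log\log n)$. Since $R^{\tilde\mu}$ can be estimated by simulation, the algorithm also approximates the number $R^*$.

## 5 Examples and Lower Bounds

We now show that the ratio has the right order. All local costs in this section are zero, and the examples are built on a common scheme.

There are $L\ge2$ rounds of three periods each, and $\alpha=1-1/(3L)$. Every local state includes a clock, which stops after the last round. Given an alphabet $\Sigma$, there are $|\Sigma|^L$ agents called *workers*. Each holds a *record* in $\Sigma^L$, and the initial records are independent and uniform.

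In the first period of round $j$, a worker *answers* if its action matches a target determined by the exogenous state. Its action also causes an ordered pair of symbols to be stored in its state. The second period is a wait. In the third, the worker picks one of the two symbols and writes it into coordinate $j$ of its record.

Reward is earned only in first periods. It equals the fraction of strings in $\Sigma^L$ that are the record of some answering worker. This is a coverage function, and so is monotone submodular.

The exogenous state in the first period of round $j$ also determines a set $\Gamma_j\subseteq\Sigma$ of *marked* symbols, with $|\Gamma_j|\le|\Sigma|/L^2$. A record is *clean* in round $j$ if its $s$-th coordinate lies outside $\Gamma_s$ for every $s<j$.

**Lemma 2.** *If all workers always answer, and write independent uniform symbols, then the reward is at least $L/5$. If instead every worker satisfies, in every round,*

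$$\mathbb P(\text{clean, and writes a marked symbol})\ \ge\ \tfrac12\,\mathbb P(\text{clean, and answers})-\tfrac1L, \tag{13}$$

*then the reward is at most $5$.*

*Proof.* In the first case the records stay independent and uniform. Each round earns at least $1-1/e$ in expectation, and its discount weight is at least $1/e$.

In the second case, at most a fraction $1/L$ of all strings are unclean in any round. Unclean records therefore earn at most $1$ in total. A worker can write a marked symbol into a clean record only once. Summing (13) over the rounds shows that it answers with a clean record at most $4$ times in expectation. Each answer earns at most $|\Sigma|^{-L}$, so clean records earn at most $4$ in total. ■

Our first example has the information structure of the robots in [1].

**Theorem 3.** *There are systems of the form in Section 2, with $n$ arbitrarily large, $y_i(z)=z$ and $\mathcal I_i=\emptyset$, in which every memoryless local policy earns at most $O(\log\log n/\log n)\,R^*$.*

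*Proof.* Take a prime $q\in[L^2,2L^2]$. Let $z$ be a uniform point of $\mathbb F_q^2$, and let $\Sigma$ be the set of the $q^2$ nonvertical lines. The $q$ lines through $z$ are marked. In a first period the worker names a point, and it answers if that point is $z$. The stored pair consists of a uniform line through the named point and an independent uniform line, in random order.

A worker who remembers $z$ can always answer, and then write the line that misses $z$. If both lines contain $z$, it writes the first. The written lines are independent and uniform, so $R^*\ge L/5$.

Now take a memoryless local policy, a worker and a round. Condition on the seed, on everything before the round, and on the exogenous states of the last two periods of the round. Let $a(z)\in\{0,1\}$ indicate that the worker answers. Let $\psi(\ell_1,\ell_2)\in\{0,1\}$ indicate that it writes the first line of the stored pair. Because the policy is memoryless, $\psi$ does not depend on $z$.

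Let $\bar a(\ell)$ be the mean of $a$ on the line $\ell$. A uniform point with a uniform line through it has the same law as a uniform line with a uniform point on it. So, for independent uniform lines $\ell_1,\ell_2$, the probability of writing a marked line is at least

$$\tfrac12\,\mathbb E\big[\bar a(\ell_1)\psi+\bar a(\ell_2)(1-\psi)\big]\ \ge\ \tfrac12\,\mathbb E\min\{\bar a(\ell_1),\bar a(\ell_2)\}.$$

The heights of a uniform line at its $q$ abscissas are uniform and pairwise independent. Hence $\bar a(\ell)$ has mean $\mathbb Ea$ and variance at most $1/(4q)$. The right side is therefore at least $\frac12\mathbb Ea-1/\sqrt q$. The conditioning fixes whether the record is clean, so (13) follows and the reward is at most $5$.

Finally, $n\le L^{O(L)}$, which gives $L=\Omega(\log n/\log\log n)$. ■

To rule out better algorithms, we make the ability to identify the marked symbol depend on a hard problem. In *sampled coloring*, the input is a circuit of size $N$ that turns random bits into a pair $(v_0,v_1)$ of bit strings, which we call vertices. For an absolute constant $\gamma>0$, we must distinguish two cases.

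- *Yes:* under some 3-coloring of the vertices, the pair is never monochromatic.
- *No:* under every 3-coloring, the pair is monochromatic with probability at least $\gamma$.

This problem is NEXP-hard by the scaled-up PCP theorem [14, Chapter 11]. That theorem gives every language in NEXP a randomized polynomial-time verifier that nonadaptively reads $O(1)$ bits of an exponentially long proof. The verifier always accepts a correct proof of a true statement. It rejects any proof of a false statement with probability at least $1/2$.

For each random string of the verifier, apply the usual reduction from satisfiability to 3-coloring to its constant-size test. All the resulting gadgets share the palette triangle and the literal vertices, and each includes the palette and literal edges that it uses. A coloring that is proper on the palette defines a proof, and each test rejecting that proof has a monochromatic edge in its gadget. If the palette is not properly colored, every gadget has such an edge. The circuit samples a gadget and then one of its edges.

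Given such a circuit and an integer $b$, we build a *relay network*. It uses Witsenhausen's connection between colorings and zero-error communication [15].

Let $M=\lceil2b/\gamma\rceil$. For each $c\le b$ and $j\le M$, the exogenous state contains an independently sampled pair $(v_0^{cj},v_1^{cj})$ and an independent uniform bit $\omega_{cj}$. This bit selects the *secret vertex* $v^{cj}_{\omega_{cj}}$. The *key* $\kappa\in\{0,1\}^b$ is given by $\kappa_c=\bigoplus_j\omega_{cj}$.

Each bit of each pair, and each bit of each secret vertex, is observed by its own *repeater*, an agent with a binary state. For each $(c,j)$ there is also a *sender* with a ternary state, who observes the repeaters of that secret vertex. Apart from the clock, the next state of any of these agents is its action. They have no further observations besides their own states. The senders and the repeaters of the pairs are called *exposed*.

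**Lemma 3.** *Let a round begin at time $t$, and let $\kappa$ be the key in $z(t)$.*

*(a) In the Yes case, there is a memoryless policy for the network under which the exposed states at time $t+2$ determine $\kappa$.*

*(b) In the No case, fix any decentralized policy and all sources of randomness other than $z(t)$. Let $\mathcal D$ consist of the pairs in $z(t)$ and the senders' states at time $t+2$. Then $\mathcal D$ determines the exposed states through time $t+2$. It also determines an event $G$, of probability at least $1-2^{-b}$, on which $\kappa$ is uniform given $\mathcal D$.*

*Proof.* For (a), the repeaters copy their bits at time $t$ and hold them at time $t+1$. At time $t+1$, each sender plays the color of its secret vertex. This color and the pair determine $\omega_{cj}$.

For (b), the states of a repeater through time $t+2$ depend only on its bit of $z(t)$. The states of a sender through time $t+1$ do not depend on $z(t)$. Its state at time $t+2$ is a function $\chi_{cj}$ of its secret vertex, and $\chi_{cj}$ is a 3-coloring.

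Let $G$ be the event that, for every $c$, there is a $j$ whose pair is monochromatic under $\chi_{cj}$. It fails with probability at most $be^{-\gamma M}\le2^{-b}$. Given $\mathcal D$, the bits $\omega_{cj}$ are independent, and those of monochromatic pairs are uniform. On $G$, each $\kappa_c$ includes such a bit. ■

**Theorem 4.** *There is a constant $c_0>0$ such that, in the model of Section 2, approximating $R^*$ within a factor $c_0\log n/\log\log n$ is NEXP-hard. Specifically, it is NEXP-hard to distinguish $R^*\ge L/5$ from $R^*\le5$, on instances with $L=\Omega(\log n/\log\log n)$ and $1/(1-\alpha)=3L$.*

*Proof.* Given a sampled coloring instance of size $N$, let $L\ge2$ be the least integer with $L^L\ge N$. Take $\Sigma=\{0,1\}^b$ with $L^2\le2^b<2L^2$, and combine the workers with the relay network.

Add to the exogenous state an independent uniform symbol $s\in\Sigma$, which is the only marked symbol. For each worker $i$, add an ordered pair $y_i$. It holds $s$ in a uniformly random position and an independent uniform symbol in the other. The bits of $s\oplus\kappa$ get repeaters of their own.

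Worker $i$ observes $y_i$, the exposed agents, and the repeaters of $s\oplus\kappa$. In a first period its action is a pair of symbols, which becomes its stored pair. It answers if this pair is $y_i$. The construction takes time polynomial in $N$, and $n\le L^{O(L)}$.

In the Yes case, each worker plays $y_i$. By Lemma 3(a), it can recover $\kappa$, and hence $s$, in the third period. It discards one copy of $s$ and writes the remaining symbol. Lemma 2 gives $R^*\ge L/5$.

In the No case, fix a decentralized policy and a round, and condition as in Lemma 3(b). This fixes whether the record of worker $i$ is clean. Its actions in the round are functions of $(\mathcal D,s\oplus\kappa,y_i)$. The pair $(s,y_i)$ is independent of $(\mathcal D,\kappa)$. So, given any value of $\mathcal D$ in $G$, the string $s\oplus\kappa$ is independent of $(s,y_i)$.

On $G$, each entry of $y_i$ therefore equals $s$ with probability at least $1/2$, given $(\mathcal D,s\oplus\kappa,y_i)$. A worker who answers must write one of these entries. Hence

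$$\mathbb P(\text{writes }s)\ge\tfrac12\big(\mathbb P(\text{answers})-2^{-b}\big). \tag{14}$$

This implies (13), and so $R^*\le5$. ■

Since P ≠ NEXP, no deterministic polynomial-time algorithm attains this factor. No randomized one does unless BPP = NEXP. The same holds for algorithms that output an efficiently executable policy, because its reward can be estimated by simulation.

The relay network also shows why both assumptions on the exogenous state are needed.

**Theorem 5.** *There is a constant $c_1>0$ such that approximating $R^*$ within a factor $n^{c_1}$ is NEXP-hard under either of the following relaxations of (1):*

*(a) the exogenous state may be a Markov chain;*

*(b) the exogenous state is i.i.d., but the $p_i$ may depend on it.*

*Proof.* For (a), let $z(t)=z(0)$ for all $t$, let $\alpha=1/2$, and use the relay network with $b=\lceil\log_2N\rceil$. One further agent observes the exposed agents. The only reward is a unit paid at time $2$ if this agent names $\kappa$. Each repeater sees the same bit throughout, so the proof of Lemma 3 still applies. The best probability of success is $1$ in the Yes case, and at most $2^{1-b}$ in the No case.

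For (b), modify the system of Theorem 4. Take $b=3$ and $L=\lceil\ln N\rceil$, and let the dynamics store $y_i$ whatever the worker does. Pay only once, in an extra period after the last round. The payment is the fraction of $\Sigma^L$ covered by the records, and $\alpha^{3L}$ is its discount weight. In the Yes case, an expected payment of at least $1-1/e$ is attainable.

In the No case, the argument for (14) shows that a worker writes $s$ with probability at least $7/16$ in each round, given the earlier rounds. By Hoeffding's inequality, its final record has fewer than $L/4$ marked coordinates with probability at most $e^{-L/32}$. A uniform symbol is marked with probability $1/8$, so at most a fraction $e^{-L/32}$ of all strings have $L/4$ or more marked coordinates. The expected payment is therefore at most $2e^{-L/32}$.

In both constructions $n\le N^{O(1)}$, and the gap is $N^{\Omega(1)}$. ■

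## 6 Conclusions

We have treated transition-independent teams with monotone submodular rewards and an i.i.d. exogenous state, in which each agent observes at least its own state. For this class, one local Q-function per agent and the use of decoy observations give an $O(\log n/\log\log n)$ approximation of the optimal decentralized reward, up to a small additive error. Improving the order of this ratio is NEXP-hard.

The guarantee is multiplicative in the reward, not in the net cost, and the constants have not been optimized. The hardness proof uses agents who see different parts of the exogenous state. When all agents see all of it, Theorem 3 limits only memoryless local policies. We leave open whether policies with memory can then attain a constant ratio in polynomial time.
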